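# Inventory Control with Bounded, Non-Vanishing Demand and Hidden Modulation: Explicit Policies That Are Optimal up to a Constant per Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study periodic review inventory control with backlogging, zero lead time, linear holding and shortage costs, and uncensored demand whose distribution is set by a partially observed modulation process. We assume that demand lies in $\{0,\dots,D\}$ and is positive with probability at least $\gamma>0$ in every modulation state. Let $V$ be the expected total Wasserstein distance travelled by the hidden demand distribution. For an initial inventory that is not too large, we give an explicit policy whose expected total cost exceeds the optimum by at most $C(1+V)$. The constant $C$ depends only on $D$, $\gamma$ and the cost parameters.

When the reorder cost is $K=0$, the policy is the myopic base stock policy, and we find a sharp constant if demand is always positive. When $K>0$, it is a belief-dependent $(s,S)$ policy described by finitely many linear inequalities. No attainability condition is needed. In the Bayesian updating model $V=0$, so the total loss is bounded uniformly in the horizon, the prior, the number of modulation states and the side information. The usual plug-in $(s,S)$ policy does not satisfy the bound $C(1+V)$.

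## 1 Introduction

We consider a single item whose demand distribution depends on a hidden modulation process. The decision maker learns about this process from demand and from additional observation data (AOD), and holds a belief about its current state. Malladi, Erera and White [12] proposed this model as a common generalization of Markov-modulated demand and Bayesian updating. It is a partially observed Markov decision process (POMDP) whose dimension grows with the number of modulation states.

Without a reorder cost, they show that the myopic policy is optimal under an attainability condition (AC): leftover stock never exceeds the next myopic level. When AC fails, their bound on the loss of this policy is linear in the horizon, although the losses in their experiments are much smaller. With a reorder cost, they bound the optimal $(s,S)$ levels under AC, but finding the levels still requires dynamic programming on the belief space. We ask how much is lost if that dynamic program is never solved.

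For bounded, non-vanishing demand, the loss is at most a constant plus a multiple of the movement of the *true* demand distribution. Movement of the belief due to learning adds only a bounded amount, however long it lasts. This is not a consequence of fast learning, since the optimal policy itself can pay order $\sqrt T$ over $T$ periods for not knowing the state.

In Section 2, we define the problem and the drift $V$, and state two lemmas on linear functions of the belief.

In Section 3, we assume $K=0$ and show that the myopic policy loses at most $C(1+V)$. For static modulation and positive demand, the total loss is at most a sharp multiple of the value of perfect information for a single period.

In Section 4, we assume $K>0$ and present the main result. We average the classical long-run costs of $(s,S)$ pairs over the belief and build an $(s,S)$ policy from the best pair. It is within $C(1+V)$ of the best history-dependent policy. Averaging the demand distributions instead can lose order $\log T$ after one regime change.

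In Section 5, we treat discounting and the value of information, and give a version that needs no prior. Section 6 concludes. Proofs are in the Appendix.

### 1.1 Literature Review

#### 1.1.1 The $K=0$ case

Veinott [19] proved myopic optimality under attainability. Scarf [14] and Azoury [2] studied static, unknown demand distributions from special parametric families. Lovejoy [10, 11] gave conditions for myopic optimality and bounds on the loss when they fail. Treharne and Sox [17] compared heuristics numerically under hidden Markov demand.

The closest result is that of [12], which bounds the myopic loss by $\Delta/(1-\beta)$. Here $\beta$ is the discount factor and $\Delta$ is a worst-case single period loss. For arbitrarily correlated demand, Levi et al. [8] and Truong [18] give policies within a factor 2 of optimal. Both kinds of guarantee allow a loss proportional to the horizon.

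#### 1.1.2 The $K>0$ case

Scarf [15] proved the optimality of $(s,S)$ policies, and Sethi and Cheng [16] extended it to observed modulation. Larson, Olson and Sharma [7] proved optimality and convergence of history-dependent $(s,S)$ policies under a Dirichlet process prior. Bayraktar and Ludkovski [3] solved a continuous-time hidden Markov model on the belief space. Levi and Shi [9] give a factor 3 for correlated demand.

The learning literature, for either value of $K$, compares a policy with a benchmark that knows the demand distribution or acts in hindsight; see [1, 6, 13, 22]. Its worst-case bounds grow at least like $\sqrt T$. We know of no earlier bound on the distance to the Bayes-optimal cost that is uniform in both the prior and the horizon.

Our proofs borrow Doob's upcrossing argument [4], the renewal analysis of $(s,S)$ policies [20, 23], and Wald's passage from Bayes to minimax rules [21]. The treatment of zero demand adapts an idea from the Bernoulli factory literature [5], where smooth functions are expanded in Bernstein polynomials.

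## 2 Problem Description and Preliminary Results

### 2.1 Problem Definition

The modulation state $\mu(t)\in\{1,\dots,N\}$, the demand $d(t)\in\{0,\dots,D\}$ and the finite-valued AOD $z(t)$ evolve according to
$$P_{ij}(d,z)=\Pr\big(d(t+1)=d,\ z(t+1)=z,\ \mu(t+1)=j\mid\mu(t)=i\big).$$
Let $q_i(d)=\sum_{j,z}P_{ij}(d,z)$, and let $F_i$ be its distribution function.

The observations up to epoch $t$ generate $\mathcal F_t$. We write $E_t$ for expectation given $\mathcal F_t$, and all stopping times refer to this filtration. The belief $x(t)$ is the row vector with entries $\Pr(\mu(t)=i\mid\mathcal F_t)$.

At epoch $t$ the integer inventory $I(t)$ is raised to an integer $y(t)\ge I(t)$, and then $I(t+1)=y(t)-d(t+1)$. An order costs $K\ge0$. With holding cost $h>0$ and shortage cost $p>0$, define
$$L_i(y)=\sum_d q_i(d)\big[h(y-d)^++p(d-y)^+\big],\qquad L(x,y)=x\mathbf L(y),$$
where $\mathbf L(y)$ is the column vector of the $L_i(y)$. The cost of a policy over $T$ periods is
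$$E\sum_{t<T}\big[K\mathbf 1\{y(t)>I(t)\}+L(x(t),y(t))\big].$$
Let $v_T^*$ be its minimum over all history-dependent policies. We also set
$$\underline y=-\lceil K/p\rceil,\qquad \overline y=D+\lceil K/h\rceil,\qquad R=\overline y-\underline y .$$

### 2.2 Non-Vanishing Demand and Drift

**Assumption A.** There is $\gamma>0$ such that $q_i(0)\le1-\gamma$ for every $i$.

The symbol $C$ denotes constants that depend only on $(D,\gamma,K,h,p)$ and may change from line to line. They do not depend on $T$, $N$, $x(0)$, the transition probabilities or the AOD.

Define the Wasserstein distance and the *drift* by
$$\omega(i,j)=\sum_k|F_i(k)-F_j(k)|,\qquad \omega_t=\omega(\mu(t),\mu(t+1)),\qquad V_T=\sum_{t=0}^{T-2}E\,\omega_t .$$
The drift is at most $D$ times the expected number of regime changes. It is zero under static modulation.

In the lemmas and proofs we fix $T$ and write $V=V_T$. We freeze the modulation state from epoch $T-1$ on, and continue to draw demand from $q_{\mu(T-1)}$. This changes no $T$-period cost and gives $\sum_{t\ge0}E\omega_t=V$.

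### 2.3 Linear Functions of the Belief

Our policies depend on the signs of finitely many linear functions of the belief. These signs can change very often. The next two lemmas limit the cost of acting on an outdated sign.

**Lemma 1.** For $a\in\mathbb R^N$, let $X_t=x(t)a$ and
$$\phi_t(a)=E_tX_{t+1}^+-X_t^++E_t\big(a_{\mu(t)}-a_{\mu(t+1)}\big)^+ .$$
Then $\phi_t(a)\ge0$ and, with $a^+$ taken entrywise,
$$\sum_{t\ge0}E\phi_t(a)\le x(0)a^+-(x(0)a)^++\sum_{t\ge0}E\big|a_{\mu(t+1)}-a_{\mu(t)}\big| .$$

Write $d(u,t]=d(u+1)+\dots+d(t)$. The *window* of an epoch $\sigma$ is
$$W(\sigma)=\{t\ge\sigma:\ d(\sigma,t]\le R\}.$$
If demand can be zero, the length of the window is unbounded and is correlated with the belief. The second lemma deals with this.

**Lemma 2.** Assume A. Let $|a_i|\le B$ and $|a_i-a_j|\le B\omega(i,j)$ for all $i,j$. There are random variables $r_t(a)\ge0$ with $\sum_tEr_t(a)\le CB(1+V)$ such that, for every stopping time $\sigma$, on $\{\sigma<\infty\}$,
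$$E_\sigma\sum_{t\in W(\sigma)}(x(t)a)^+\le C\,(x(\sigma)a)^++E_\sigma\sum_{t\in W(\sigma)}r_t(a).$$

## 3 When There Is No Reorder Cost

### 3.1 The Loss of the Myopic Policy

Let $m(x)$ be the smallest minimizer of $L(x,\cdot)$, and let $\underline m$ and $\overline m$ be its least and greatest values. The myopic policy sets $y(t)=\max\{I(t),m(x(t))\}$. As in [12], denote its cost by $v_T^U$, and let
$$v_T^L=\sum_{t<T}E\min_yL(x(t),y).$$
Then $v_T^L\le v_T^*\le v_T^U$. The single period value of perfect information is
$$\Phi(x)=\min_yL(x,y)-\sum_ix_i\min_yL_i(y).$$

**Theorem 1.** Let $K=0$ and $I(0)\le m(x(0))$.

(i) Under Assumption A, $\;v_T^U-v_T^L\le C(1+V_T)$.

(ii) If demand is always at least $d_1\ge1$, then
$$v_T^U-v_T^L\le\kappa\big[\Phi(x(0))+(h+p)V_T\big],$$
where
$$\kappa=\sum_{j\ge1}\Big(1-\frac{jd_1}{\overline m-\underline m}\Big)^+\le\frac{\overline m-\underline m}{2d_1},$$
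and $\kappa=0$ if $\overline m=\underline m$.

Note that $\kappa=0$ exactly when $\overline m-d_1\le\underline m$. This is the sufficient condition for zero loss given in [12].

### 3.2 Sharpness

**Example 1.** Take two static states, in which demand is surely $d_1$ and surely $D>2d_1$, respectively. Let $I(0)=0$ and $T\ge D/d_1$, and give the first state probability $x_1<p/(p+h)$.

The myopic policy first orders $D$. We have $\Phi=x_1h(D-d_1)$ and $v_T^U=(1+\kappa)\Phi$. Ordering $d_1$ first and then matching demand costs $(1-x_1)p(D-d_1)$. Hence $(v_T^U-v_T^*)/\Phi\to\kappa$ as $x_1\uparrow p/(p+h)$, and $\kappa$ cannot be reduced. The example also shows that AC can fail under static modulation, contrary to a remark in [12, Section 1.1.1].

Now fix $x_1$ close to this limit, and redraw the state independently every $n\ge D/d_1$ periods. The same loss recurs in every block. So the linear dependence on $V_T$ is necessary, however slow the modulation. Finally, replacing $d_1$ by $0$ in the static example gives a loss linear in $T$. So Assumption A cannot be dropped.

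**Example 2.** Let $h=p=1$, with two equally likely static states and no AOD. Demand is 2 with probability $\frac12\pm\varepsilon$ and 1 otherwise, where $\varepsilon=1/(8\sqrt T)$.

By Pinsker's inequality, the two laws of the demand history are within total variation distance $\frac12$. In each period, any policy therefore misses the best level for the true state with probability at least $\frac14$, at an extra cost of at least $2\varepsilon$. Thus $v_T^*$ exceeds the optimal cost with known state by at least $\sqrt T/16$. No comparison with that cost can yield Theorem 1.

## 4 Reorder Cost Case

### 4.1 An Explicit $(s,S)$ Policy

Let $K>0$, and let $\Pi$ be the set of integer pairs $\pi=(s,S)$ with $\underline y\le s<S\le\overline y$. A *$\pi$-cycle* starts at level $S$ and ends when the level first falls to $s$ or below. For independent demands with law $q_i$, the long-run average cost of $\pi$ is
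$$g_i^\pi=\frac{K+E\sum_{\text{cycle}}L_i(\text{level})}{E[\text{cycle length}]}.$$
These numbers are computed once, by the usual renewal recursion [20]. They form a column vector $\mathbf g^\pi$. Define
$$g^*(x)=\min_{\pi\in\Pi}x\mathbf g^\pi,\qquad v_T^B=\sum_{t<T}Eg^*(x(t)).$$

Let $\pi(x)$ attain the minimum, with ties broken in a fixed order, and let $S(x)$ be its second coordinate. Let $s(x)$ be the largest integer $y\in(\underline y,S(x))$ such that
$$L(x,y)>\max\{g^*(x),\,L(x,S(x))\},$$
and let $s(x)=\underline y$ if there is none.

The policy $\psi$ orders up to $S(x(t))$ if $I(t)\le s(x(t))$, and otherwise does not order. Denote its cost by $v_T^\psi$.

Let $\mathcal A$ be the set of differences of two vectors from
$$\{\mathbf L(y):\underline y\le y\le\overline y\}\cup\{\mathbf g^\pi:\pi\in\Pi\}.$$
The signs of $xa$ for $a\in\mathcal A$ determine $s(x)$ and $S(x)$. Both levels are therefore constant on the cells of a partition of the belief space by $O(R^4)$ hyperplanes. The partition depends only on $D$, the costs and the $q_i$. The transition probabilities and the AOD are used only to update the belief.

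### 4.2 Main Result

**Theorem 2.** Let $K>0$ and assume A.

(i) For every initial inventory, $\;v_T^*\ge v_T^B-C(1+V_T)$.

(ii) If $I(0)\le\overline y$, then $\;v_T^\psi\le v_T^B+C(1+V_T)$.

Consequently, if $I(0)\le\overline y$, then
$$0\le v_T^\psi-v_T^*\le C(1+V_T).$$

To see why this holds, suppose that the modulation is static. The expected cost of a $\pi$-cycle then equals the expected sum of $x(t)\mathbf g^\pi$ over the cycle. This identity is exact even though the belief changes during the cycle. It remains to bound the gain from adapting within a cycle and the loss from using an outdated pair. Both reduce to sign changes of $x(t)a$ for $a\in\mathcal A$, which Lemma 2 controls.

### 4.3 Comparison with the Plug-In Policy

At each epoch, the *plug-in policy* uses the pair in $\Pi$ that is average-cost optimal for independent demands with the predictive law $\sum_ix_i(t)q_i$.

**Example 3.** Let $h=10$, $p=100$, $K=21$ and $I(0)=0$, with no AOD. In state 1, demand is 1 with probability $\frac13$ and 2 otherwise. In state 2, which is absorbing, demand is 2. State 1 moves to state 2 with probability $1/T$, independently of demand, and $x_2(0)=1/T$.

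Here $V_T\le\frac13$, so the loss of $\psi$ is bounded. We show in Appendix A3 that the plug-in policy costs at least $v_T^*+c\log T$ for some $c>0$ and all large $T$.

## 5 Consequences

In this section $K\ge0$. When $K=0$, $\psi$ denotes the myopic policy and $v_T^B=v_T^L$.

**Corollary 1.** Assume A, and let $I(0)\le0$.

(i) Over an infinite horizon with discount factor $\beta<1$, the policy $\psi$ loses at most $C\big(1+\sum_t\beta^{t+1}E\omega_t\big)$. Under static modulation, this bound does not depend on $\beta$.

(ii) If each modulation state is left with probability at most $\delta$ per period, then $\limsup_T\,(v_T^\psi-v_T^*)/T\le C\delta$.

(iii) Adding components to the AOD process raises $v_T^\psi$ by at most $C(1+V_T)$.

Part (iii) limits a possibility raised in [12], namely that better observations make the heuristic perform worse.

Because $C$ does not depend on the prior, the prior can be removed. Fix $T$ and $I(0)=0$, with no AOD. Let demands be independent with unknown laws $\mathbf q=(q^0,\dots,q^{T-1})$ on $\{0,\dots,D\}$, where $q^t(0)\le1-\gamma$. Let $V(\mathbf q)$ be the drift of this sequence.

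A *selection rule* uses past demands to name a pair in $\Pi$ at each epoch $t$. It is charged the long-run average cost of that pair under $q^t$. If $K=0$, it names a level in $\{0,\dots,D\}$ and is charged its single period cost. A selection rule carries no inventory and may change its choice freely. Let $\mathcal R(\mathbf q)$ be its expected total charge, and let $J(\mathbf q)$ be the expected cost of an inventory policy.

**Corollary 2.** In this setting:

(i) For every selection rule there is a randomized policy with $J(\mathbf q)\le\mathcal R(\mathbf q)+C(1+V(\mathbf q))$ for all $\mathbf q$.

(ii) For every policy there is a randomized selection rule with $\mathcal R(\mathbf q)\le J(\mathbf q)+C(1+V(\mathbf q))$ for all $\mathbf q$.

In particular, for identically distributed demand from any family of such laws, the minimax regrets of the inventory problem and the selection problem differ by at most $C$. The corollary is an existence statement, and the policy it provides may depend on $T$.

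## 6 Conclusions

For bounded, non-vanishing and uncensored demand, a policy defined by finitely many linear inequalities in the belief is optimal up to $C(1+V)$, with or without a reorder cost. Under these assumptions, dynamic programming on the belief space can save only a bounded amount in the Bayesian updating model, whatever the prior and the horizon.

The constant is sharp only in Theorem 1(ii). Elsewhere we have not optimized it, and the proofs give large values. The bounds say little when the demand distribution changes substantially in most periods. It would be useful to let an observed seasonal component move quickly without counting towards $V$. Censored demand needs different ideas, because orders then affect what is learned.

## References

1. Amiri, N.H., Sinclair, S.R., Udell, M.: Non-stationary inventory control with lead times. arXiv:2602.05799 (2026)
2. Azoury, K.S.: Bayes solution to dynamic inventory models under unknown demand distribution. Manage. Sci. 31 (1985)
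3. Bayraktar, E., Ludkovski, M.: Inventory management with partially observed nonstationary demand. Ann. Oper. Res. 176 (2010)
4. Doob, J.L.: Stochastic Processes. Wiley (1953)
5. Holtz, O., Nazarov, F., Peres, Y.: New coins from old, smoothly. Constr. Approx. 33 (2011)
6. Huh, W.T., Rusmevichientong, P.: A nonparametric asymptotic analysis of inventory planning with censored demand. Math. Oper. Res. 34 (2009)
7. Larson, C.E., Olson, L.J., Sharma, S.: Optimal inventory policies when the demand distribution is not known. J. Econ. Theory 101 (2001)
8. Levi, R., Pál, M., Roundy, R.O., Shmoys, D.B.: Approximation algorithms for stochastic inventory control models. Math. Oper. Res. 32 (2007)
9. Levi, R., Shi, C.: Approximation algorithms for the stochastic lot-sizing problem with order lead times. Oper. Res. 61 (2013)
10. Lovejoy, W.S.: Myopic policies for some inventory models with uncertain demand distributions. Manage. Sci. 36 (1990)
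11. Lovejoy, W.S.: Stopped myopic policies in some inventory models with generalized demand processes. Manage. Sci. 38 (1992)
12. Malladi, S.S., Erera, A.L., White, C.C.: Inventory control with modulated demand and a partially observed modulation process. arXiv:1803.06742 (2018)
13. Pineci, A., Xu, Y.: Optimal hidden-target learning for online inventory optimization on general convex sets. arXiv:2606.14679 (2026)
14. Scarf, H.: Bayes solutions of the statistical inventory problem. Ann. Math. Statist. 30 (1959)
15. Scarf, H.: The optimality of (S,s) policies in the dynamic inventory problem. In: Mathematical Methods in the Social Sciences. Stanford University Press (1960)
16. Sethi, S.P., Cheng, F.: Optimality of (s,S) policies in inventory models with Markovian demand. Oper. Res. 45 (1997)
17. Treharne, J.T., Sox, C.R.: Adaptive inventory control for nonstationary demand and partial information. Manage. Sci. 48 (2002)
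18. Truong, V.-A.: Approximation algorithm for the stochastic multiperiod inventory problem via a look-ahead optimization approach. Math. Oper. Res. 39 (2014)
19. Veinott, A.F.: Optimal policy for a multi-product, dynamic, nonstationary inventory problem. Manage. Sci. 12 (1965)
20. Veinott, A.F., Wagner, H.M.: Computing optimal (s,S) inventory policies. Manage. Sci. 11 (1965)
21. Wald, A.: Statistical Decision Functions. Wiley (1950)
22. Yuan, H., Luo, Q., Shi, C.: Marrying stochastic gradient descent with bandits: learning algorithms for inventory systems with fixed costs. Manage. Sci. 67 (2021)
23. Zheng, Y.-S., Federgruen, A.: Finding optimal (s,S) policies is about as simple as evaluating a single policy. Oper. Res. 39 (1991)

(Correction to [1]: the third author is M. Udenio.)

## Appendix

Let $\mathcal G_t$ be generated by $\mathcal F_t$ and $\mu(0),\dots,\mu(t)$. Given $\mathcal G_t$, the demand $d(t+1)$ has law $q_{\mu(t)}$. Under Assumption A it follows that $E_\sigma|W(\sigma)|\le(R+1)/\gamma$.

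Call a countable family of stopping times *sparse* if, on every path, at most $C$ of them occur at any one value of the cumulative demand $d(0,t]$. A stopping time may be infinite, in which case its window is empty. Each epoch lies in at most $C$ windows of a sparse family. The same holds for the doubled windows
$$W_2(\sigma)=\{t\ge\sigma:\ d(\sigma,t]\le2R\}.$$

### A1 Proofs of Results in Section 2

**Proof of Lemma 1.** We have
$$E_tX_{t+1}=E_ta_{\mu(t+1)}\ge X_t-E_t(a_{\mu(t)}-a_{\mu(t+1)})^+,$$
so $\phi_t(a)\ge0$ by Jensen's inequality. In $\sum_{t<n}E\phi_t(a)$, the first two terms telescope to $EX_n^+-X_0^+$. Jensen's inequality also gives
$$EX_n^+\le Ea_{\mu(n)}^+\le x(0)a^++\sum_{t<n}E(a_{\mu(t+1)}-a_{\mu(t)})^+ .$$
Add the third terms and let $n\to\infty$. ∎

**Proof of Lemma 2.** By scaling, let $B=1$. Put $X_t=x(t)a$, $\theta_t=q_{\mu(t)}(0)\in[0,1-\gamma]$, and
$$\Psi_{t,n}=E_t\sum_{u=t}^{t+n-1}\big[\phi_u(a)+\phi_u(-a)+\omega_u\big].$$
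By Lemma 1,
$$\sum_tE\Psi_{t,n}\le n(2+3V),\qquad E_t|X_{t+n}|\le|X_t|+\Psi_{t,n}.\tag{1}$$
The second inequality also holds with $X^+$ or $X^-$ in place of $|X|$.

*Step 1: estimating from future demands.* Let $Q$, with $|Q|\le1$, be a function of the indicators of $d(t+1)=0,\dots,d(t+n)=0$. Let $\bar Q(\theta)$ be its mean when the indicators are independent Bernoulli$(\theta)$. We claim that
$$\big|E_t[X_{t+n}Q]-E_t[a_{\mu(t)}\bar Q(\theta_t)]\big|\le3n\Psi_{t,n}.\tag{2}$$
Indeed, $E_t[X_{t+n}Q]=E_t[a_{\mu(t+n)}Q]$, and replacing $a_{\mu(t+n)}$ by $a_{\mu(t)}$ changes this by at most $\Psi_{t,n}$.

Next, given $\mathcal G_t$, couple the indicators one at a time with independent Bernoulli$(\theta_t)$ variables. The conditional probability of a mismatch at step $u+1$ is $|\theta_u-\theta_t|\le\omega_t+\dots+\omega_{u-1}$. This changes the expectation by at most $2n\Psi_{t,n}$, which proves (2).

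*Step 2: polynomials.* Let $P$ be a polynomial of degree $k\ge1$ with $\|P\|\le1$, in the supremum norm on $[0,1]$. Take $n=k^4$. The Bernstein operator
$$\mathcal B_nQ(\theta)=E\,Q(\mathrm{Bin}(n,\theta)/n)$$
maps the space of polynomials of degree at most $k$ to itself. On this space, Taylor's formula and Markov's inequality $\|Q'\|\le2k^2\|Q\|$ give
$$\|\mathcal B_nQ-Q\|\le\|Q''\|/(8n)\le\|Q\|/2 .$$
Hence $P=\mathcal B_nQ$ for some $Q$ with $\|Q\|\le2$. By (1) and (2),
$$\big|E_t[a_{\mu(t)}P(\theta_t)]\big|\le2|X_t|+8k^4\Psi_{t,k^4}.\tag{3}$$
This also holds trivially for $k=0$.

*Step 3: a contraction.* Let
$$f_n(\theta)=\sum_{l\le R}\binom nl(1-\theta)^l\theta^{n-l}.$$
Fix a smooth function $\chi$ that equals 1 on $[0,1-\gamma]$ and 0 on $[1-\gamma/2,1]$. As $n\to\infty$, the function $\chi f_n$ and each of its derivatives tend uniformly to zero.

Expand $\chi f_n=\sum_kc_kP_k$, where the $P_k$ are the Chebyshev polynomials of $[0,1]$, with $\|P_k\|=1$. The $c_k$ are the cosine coefficients of the smooth periodic function $\vartheta\mapsto(\chi f_n)((1+\cos\vartheta)/2)$. We can therefore fix $n$, depending only on $R$ and $\gamma$, such that
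$$\sum_k(1+k)^8|c_k|\le\tfrac14 .$$
Define
$$r_t'=4n\Psi_{t,n}+8\sum_k|c_k|k^4\Psi_{t,k^4}.$$
By (1), $\sum_tEr'_t\le C(1+V)$.

Let $G_t$ be the event that at most $R$ of $d(t+1),\dots,d(t+n)$ are positive. Then
$$E_t[X_{t+n}^+\mathbf 1_{G_t}]\le\tfrac12X_t^++r_t'.\tag{4}$$
If $X_t\le0$, this follows from (1). If $X_t>0$, the left side is at most $E_t[X_{t+n}\mathbf 1_{G_t}]+E_tX_{t+n}^-$, and the last term is at most $\Psi_{t,n}$. For the first term, apply (2) with $Q=\mathbf 1_{G_t}$ and $\bar Q=f_n$. Since $f_n(\theta_t)=\sum_kc_kP_k(\theta_t)$, applying (3) term by term gives (4).

*Step 4: summation.* Let $M=E_\sigma\sum_{t\in W(\sigma)}X_t^+$, which is finite. By (1), the terms with $t<\sigma+n$ contribute at most $nX_\sigma^++r'_\sigma$.

If $t\ge\sigma$ and $t+n\in W(\sigma)$, then $t\in W(\sigma)$ and $G_t$ occurs. Since $\{t\in W(\sigma)\}\in\mathcal F_t$, inequality (4) gives
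$$M\le nX_\sigma^++r_\sigma'+\tfrac12M+E_\sigma\sum_{t\in W(\sigma)}r_t'.$$
The lemma follows with $r_t(a)=4r_t'$. ∎

### A2 Proof of the Result in Section 3

**Proof of Theorem 1.** For $1\le k\le D$, let $\ell^k=\mathbf L(k)-\mathbf L(k-1)$, so that $\ell_i^k=(h+p)F_i(k-1)-p$. Write $X_t^k=x(t)\ell^k$ and $m_t=m(x(t))$. Then $m_t\ge k$ exactly when $X_t^k<0$. Moreover, $v_T^U-v_T^L=\sum_{t<T}Ee_t$, where
$$e_t=L(x(t),y(t))-L(x(t),m_t)=\sum_{m_t<k\le y(t)}X_t^k .$$

(i) Count epoch 0 as an order epoch. The order epochs are sparse, because between positive demands their levels increase strictly within $[0,D]$. If $\sigma$ is the last order epoch up to $t$, then $0\le y(t)=m_\sigma-d(\sigma,t]$. Hence $t\in W(\sigma)$ and
$$e_t\le\sum_{k:\,X_\sigma^k<0}(X_t^k)^+ .$$
Apply Lemma 2 to each $\ell^k$, and sum over the order epochs.

(ii) Assume $\overline m>\underline m$, since otherwise $e_t=0$. Let $w_j=(1-jd_1/(\overline m-\underline m))^+$.

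If $y(t)>m_t$, then $y(t)=m_u-d(u,t]$ for some $u=t-j$ with $j\ge1$. Thus
$$y(t)-m_t\le m_u-m_t-jd_1\le w_j(m_u-m_t).$$
By convexity, $e_t\le w_j\sum_{m_t<k\le m_u}X_t^k$.

Let $A_t^k=t-\max\{u'\le t:X_{u'}^k<0\}$, with $A_t^k=\infty$ if the set is empty. Every $k$ in the last sum has $1\le A_t^k\le j$. Since $w_j$ is nonincreasing,
$$e_t\le\sum_k\sum_{j\ge1}w_jX_t^k\mathbf 1\{A_t^k=j\}.\tag{5}$$

Fix $k$ and $j$, and put $H_t=\mathbf 1\{A_t^k<j\}$. Every maximal run of epochs with $H_t=1$ starts at an epoch where $X^k<0$. Every epoch with $A_t^k=j$ immediately follows such a run. Telescoping over the runs gives
$$\sum_{t<T}X_t^k\mathbf 1\{A_t^k=j\}\le\sum_{t<T-1}H_t\big[(X_{t+1}^k)^+-(X_t^k)^+\big].$$
The right side has expectation at most $\sum_tE\phi_t(\ell^k)$. By (5),
$$v_T^U-v_T^L\le\kappa\sum_k\sum_tE\phi_t(\ell^k).$$

Now apply Lemma 1. Since $\min_yL(x,y)=L(x,D)-\sum_k(x\ell^k)^+$, we have
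$$\sum_k\big[x(\ell^k)^+-(x\ell^k)^+\big]=\Phi(x).$$
Also, $\sum_k|\ell_i^k-\ell_{i'}^k|=(h+p)\omega(i,i')$. This proves the bound. The estimate for $\kappa$ follows by comparing its sum with an integral. ∎

### A3 Proofs of Results in Section 4

Write $\pi_t=\pi(x(t))$, $S_t=S(x(t))$ and
$$Z_t(y)=L(x(t),y)-g^*(x(t)).$$
This function is convex in $y$. The pair $(y-1,y)$ has average cost at most $K+L_i(y)$ in state $i$. Taking $y=0$ and $y=D$ shows that
$$Z_t(y)\ge0\quad\text{for }y\le\underline y\text{ and for }y\ge\overline y.\tag{6}$$
For any policy,
$$\text{cost}-v_T^B=E\sum_{t<T}\big[K\mathbf 1\{y(t)>I(t)\}+Z_t(y(t))\big].\tag{7}$$

For $\pi=(s,S)$, define $b_i^\pi(y)=0$ for $y\le s$, and
$$b_i^\pi(y)=L_i(y)-g_i^\pi+\sum_dq_i(d)\,b_i^\pi(y-d)\qquad(s<y\le S).\tag{8}$$
The definition of $g_i^\pi$ gives $b_i^\pi(S)=-K$.

The quantities $L_i(y)$, $g_i^\pi$ and $b_i^\pi(y)$ are rational functions of $q_i$. Their denominators involve only $1-q_i(0)\ge\gamma$ and the expected cycle length, which is at least 1. They are therefore smooth on the compact convex set of laws that satisfy A. Since $\|q_i-q_j\|_1\le2\omega(i,j)$, they are bounded by $C$ and $C$-Lipschitz with respect to $\omega$, for levels in $[\underline y,\overline y]$. In particular, Lemma 2 applies to every $a\in\mathcal A$.

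Set $r_t=\omega_t+\sum_{a\in\mathcal A}r_t(a)$ and
$$\rho(\sigma)=E_\sigma\sum_{t\in W(\sigma)}r_t,\qquad\rho_2(\sigma)=E_\sigma\sum_{t\in W_2(\sigma)}r_t .$$
For every sparse family,
$$\sum_\sigma E\rho(\sigma)\le\sum_\sigma E\rho_2(\sigma)\le C(1+V).\tag{9}$$
Define
$$\epsilon(\sigma,t)=\sum_{a\in\mathcal A:\ x(\sigma)a\le0}(x(t)a)^+ .$$
By Lemma 2,
$$E_\sigma\sum_{t\in W(\sigma)}\epsilon(\sigma,t)\le\rho(\sigma).\tag{10}$$

For $\underline y\le y\le\overline y$ and $t\ge\sigma$, we have
$$Z_\sigma(y)\le0\ \Longrightarrow\ Z_t(y)\le\epsilon(\sigma,t),\tag{11}$$
$$Z_\sigma(y)\ge0\ \Longrightarrow\ Z_t(y)\ge-\epsilon(\sigma,t),\tag{12}$$
$$x(t)\mathbf g^{\pi_\sigma}-g^*(x(t))\le\epsilon(\sigma,t).\tag{13}$$
To see this, take $a=\mathbf L(y)-\mathbf g^{\pi_t}$, $a=\mathbf g^{\pi_\sigma}-\mathbf L(y)$ and $a=\mathbf g^{\pi_\sigma}-\mathbf g^{\pi_t}$, respectively. In each case $x(\sigma)a\le0$.

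In the next two lemmas, $\sigma$ is a stopping time, $S$ is an $\mathcal F_\sigma$-measurable level, and $Y_t=S-d(\sigma,t]$.

**Lemma 3.** Let $\pi=(s,S)\in\Pi$ be $\mathcal F_\sigma$-measurable, and let $\tau_\pi$ be the first $t\ge\sigma$ with $Y_t\le s$. Put
$$\Gamma(\sigma,\pi)=K+E_\sigma\sum_{\sigma\le t<\tau_\pi}Z_t(Y_t).$$
Then $\Gamma(\sigma,\pi)\ge-C\rho(\sigma)$ and $\Gamma(\sigma,\pi_\sigma)\le C\rho(\sigma)$.

*Proof.* The cycle lies in $W(\sigma)$. Both $Y_t$ and the event $\{\sigma\le t<\tau_\pi\}$ are determined by $\mathcal F_t$. Hence, with sums over $\sigma\le t<\tau_\pi$,
$$\Gamma(\sigma,\pi)=E_\sigma\sum\big[x(t)\mathbf g^\pi-g^*(x(t))\big]+\Big(K+E_\sigma\sum\big[L_{\mu(t)}(Y_t)-g^\pi_{\mu(t)}\big]\Big).$$
The first term is nonnegative. If $\pi=\pi_\sigma$, it is at most $\rho(\sigma)$, by (13) and (10).

By (8), each summand of the second term equals
$$b^\pi_{\mu(t)}(Y_t)-E\big[b^\pi_{\mu(t)}(Y_{t+1})\mid\mathcal G_t\big].$$
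We telescope, using $b_i^\pi(S)=-K$ and $b_i^\pi(Y_{\tau_\pi})=0$. The second term becomes
$$E_\sigma\sum\big[b^\pi_{\mu(t+1)}(Y_{t+1})-b^\pi_{\mu(t)}(Y_{t+1})\big].$$
Its absolute value is at most $CE_\sigma\sum\omega_t\le C\rho(\sigma)$. ∎

**Lemma 4.** If $Z_\sigma(S)<0$, then for every finite random time $\tau\ge\sigma$,
$$K+E_\sigma\sum_{\sigma\le t<\tau}Z_t(Y_t)\ge-C\rho(\sigma).$$

*Proof.* Let $s=\max\{y<S:Z_\sigma(y)\ge0\}$. By (6), $\pi=(s,S)$ belongs to $\Pi$. We have $Z_\sigma<0$ on $(s,S]$ and, by convexity, $Z_\sigma\ge0$ on $(-\infty,s]$. Compare the sum with the sum over the $\pi$-cycle.

If $\tau<\tau_\pi$, each omitted term is at most $\epsilon(\sigma,t)$, by (11).

If $\tau>\tau_\pi$, each added term with $Y_t\ge\underline y$ has $t\in W(\sigma)$ and is at least $-\epsilon(\sigma,t)$, by (12). The other added terms are nonnegative, by (6).

By (10), the left side is therefore at least $\Gamma(\sigma,\pi)-\rho(\sigma)$. Now apply Lemma 3. ∎

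**Proof of Theorem 2(i).** It suffices to consider deterministic policies. Cut $\{0,\dots,T-1\}$ into pieces at the order epochs. Let $\sigma_n$ be the first epoch of the $n$th piece at which $Z_t(y(t))<0$, and let $\sigma_n=\infty$ if there is none.

The $\sigma_n$ are stopping times. They are sparse, because those with the same cumulative demand have strictly increasing levels in $(\underline y,\overline y)$.

In (7), the terms of a piece that precede $\sigma_n$ are nonnegative. Every piece, except possibly the first, contains a payment of $K$. Apply Lemma 4 from $\sigma_n$ to the end of the piece. This shows that (7) is at least $-K-C\sum_nE\rho(\sigma_n)$, and (9) completes the proof. ∎

The upper bound needs one more lemma, which takes the place of AC.

**Lemma 5.** Let $\zeta_t=\max\{Z_t(S_u)^+:\ u\le t,\ t\in W(u)\}$. Then $\sum_tE\zeta_t\le C(1+V)$.

*Proof.* We first show that, for every stopping time $\sigma$,
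$$Z_\sigma(S_\sigma)^+\le C\rho_2(\sigma).\tag{14}$$
Suppose $Z_\sigma(S_\sigma)>0$, and run the $\pi_\sigma$-cycle from $\sigma$. Let $\sigma'$ be its first epoch with $Z_t(Y_t)<0$, and let $\sigma'=\infty$ if there is none. The terms of the cycle before $\sigma'$ sum to at least $Z_\sigma(S_\sigma)$.

If $\sigma'<\infty$, apply Lemma 4 to $K$ and the remaining terms, and note that $W(\sigma')\subseteq W_2(\sigma)$. Otherwise use $K\ge0$. This gives
$$\Gamma(\sigma,\pi_\sigma)\ge Z_\sigma(S_\sigma)-C\rho_2(\sigma),$$
and (14) follows from Lemma 3.

Next take $a=\mathbf L(S_\sigma)-\mathbf g^{\pi_\sigma}$, an $\mathcal F_\sigma$-measurable element of $\mathcal A$. Then $x(\sigma)a=Z_\sigma(S_\sigma)$, and (13) gives $Z_t(S_\sigma)\le x(t)a+\epsilon(\sigma,t)$. By Lemma 2, (10) and (14),
$$E_\sigma\sum_{t\in W(\sigma)}Z_t(S_\sigma)^+\le C\rho_2(\sigma).\tag{15}$$

For each integer $l\ge0$ and each level $S\in(\underline y,\overline y]$, let $\sigma_{l,S}$ be the first epoch $u$ with $d(0,u]=l$ and $S_u=S$. This family is sparse. If $t\in W(u)$, then $t\in W(\sigma_{l,S})$ for $l=d(0,u]$ and $S=S_u$. Sum (15) over the family and use (9). ∎

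**Proof of Theorem 2(ii).** The definition of $s(x)$, convexity and (6) give
$$Z_t(y)\ge0\quad\text{for }y\le s(x(t)),\tag{16}$$
$$Z_t(y)\le Z_t(S_t)^+\quad\text{for }s(x(t))<y\le S_t.\tag{17}$$
Run $\psi$ forever. Its order epochs $\sigma_1<\sigma_2<\cdots$ are sparse, because between positive demands their levels increase strictly within $(\underline y,\overline y]$.

Let $\sigma_n\le t<\sigma_{n+1}$. Then $s(x(t))<y(t)\le S_{\sigma_n}$, so $t\in W(\sigma_n)$. If $y(t)\le S_t$, use (17). Otherwise $y(t)$ lies between $S_t$ and $S_{\sigma_n}$, and we use convexity. In both cases,
$$Z_t(y(t))\le\zeta_t .\tag{18}$$

Now compare the actual cycle $[\sigma_n,\sigma_{n+1})$ with the $\pi_{\sigma_n}$-cycle started at $\sigma_n$. Let the latter have levels $Y_t$ and end at $\tau$. The two cycles agree until one of them ends.

If $\sigma_{n+1}>\tau$, the added terms are bounded by (18).

If $\sigma_{n+1}<\tau$, each omitted epoch $t$ lies in $W(\sigma_{n+1})$ and satisfies $\underline y<Y_t\le s(x(\sigma_{n+1}))$. By (16) and (12), its term is at least $-\epsilon(\sigma_{n+1},t)$.

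Lemma 3 and (10) therefore give
$$E\sum_{n:\,\sigma_n<T}\Big[K+\sum_{\sigma_n\le t<\sigma_{n+1}}Z_t(y(t))\Big]\le C\sum_nE\rho(\sigma_n)+\sum_tE\zeta_t .$$
The right side is at most $C(1+V)$, by (9) and Lemma 5.

The left side differs from (7) only in the epochs before $\sigma_1$ and in the epochs of the last cycle from $T$ on. At these epochs the level lies in $(\underline y,\overline y]$, so $|Z_t(y(t))|\le C$. Their expected number is at most $2R/\gamma$. ∎

**Proof of the claim in Example 3.** Consider independent demands that equal 1 with probability $\alpha$ and 2 otherwise. At $\alpha=\frac13$, the function $L(y)-\frac{73}3$ equals $-21,-11,-1$ at $y=2,3,4$, and is positive elsewhere. Let $b(y)$ be its expected sum from level $y$ until the level is at most $s$.

For $s=1$, the values of $b$ at $y=2,3,4$ are $-21,-18,-21$. Any other $s$ makes all three strictly larger. For $y\le1$ we have $b(y)\ge0$, and for $y\ge5$ induction gives $b(y)>-21$. Since $K+b(S)$ has the sign of $g^{(s,S)}-\frac{73}3$, the optimal pairs are exactly $(1,2)$ and $(1,4)$.

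For general $\alpha$,
$$g^{(1,4)}-g^{(1,2)}=\frac{(1-3\alpha)(7\alpha-1)}{2+\alpha^2}.$$
This is positive just below $\alpha=\frac13$, and equals $-\frac12$ at $\alpha=0$. The predictive law has $\alpha=(1-x_2)/3$. Hence there is $\eta\in(0,1)$ such that the plug-in policy uses $(1,2)$ whenever $0<x_2\le\eta$.

Let $\tau$ be the first epoch with $x_2(t)>\eta$, capped at $T$. In each period before $\tau$, the plug-in policy pays
$$x(t)\mathbf g^{(1,2)}\ge g^*(x(t))+x_2(t)/2 .$$
Apply Theorem 2(i) from $\tau$ on, and use $v_T^*\le v_T^B+C$. The loss of the plug-in policy is then at least
$$\tfrac12E\,\#\{t<\tau:\mu(t)=2\}-C .$$

The process $x_2(t)$ is a submartingale with mean at most $(t+1)/T$. For $t+1\le\eta T/4$, Doob's maximal inequality gives $\Pr(\tau>t,\ \mu(t)=1)\ge\frac12$. For these $t$, the disjoint events
$$\{\tau>t,\ \mu(t)=1,\ d(t+1)=1,\ \mu(t+1)=2\}$$
each have probability at least $1/(6T)$. Their union thus has probability bounded away from zero.

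On each of them, $x_2(t+1)=1/T$. Since always $x_2(u+1)\le\frac32x_2(u)+\frac1T$, a number of periods of order $\log T$ then passes in state 2 before $\tau$. ∎

### A4 Proofs of Results in Section 5

**Proof of Corollary 1.** (i) The discounted cost of any policy is the average of its $T$-period costs with weights $(1-\beta)\beta^{T-1}$. The policy $\psi$ does not depend on $T$. Average the bounds of Theorems 1 and 2 with these weights.

(ii) Use $V_T\le D\delta T$.

(iii) Additional observations leave $V_T$ unchanged and cannot increase $v_T^*$. The new cost of $\psi$ is therefore at most the old optimal cost plus $C(1+V_T)$. ∎

**Proof of Corollary 2.** A finitely supported prior on sequences $\mathbf q$ defines a modulation process, whose state is the sequence together with the epoch. Its drift is the prior mean of $V(\mathbf q)$. The least prior mean charge of any selection rule is $v_T^B$.

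(i) Fix a selection rule. There are finitely many deterministic $T$-period policies with levels at most $\overline y$. By Theorems 1 and 2, for each finitely supported prior, one of them makes the prior mean of
$$J(\mathbf q)-\mathcal R(\mathbf q)-C(1+V(\mathbf q))$$
nonpositive. By the minimax theorem, for each finite set of sequences, some mixture of these policies makes the expression nonpositive on the whole set. The mixtures form a compact simplex, and each sequence imposes a closed constraint. Hence one mixture works for all sequences.

(ii) Fix a policy, and discard the sequences with $J(\mathbf q)=\infty$. Repeat the argument with the finitely many deterministic selection rules, using $v_T^B\le v_T^*+C(1+V_T)$. ∎
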